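# A STRONGLY POLYNOMIAL ALGORITHM FOR ALMOST-CONVEX AND QUASI-CONCAVE PROGRAMS OF BOUNDED HILBERT DIAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Let $f$ be a continuous, almost-convex and quasi-concave function on an open convex set, given by an oracle that returns its level hyperplane through any feasible point. We show that $f$ can be minimized exactly over a polytope in this set, defined by $m$ inequalities with arbitrary real coefficients, using $O(m^6(\Delta+\log m)\log(m+\Delta))$ oracle calls and linear programs. Here $\Delta$ is the diameter of the polytope in the Hilbert metric of the domain of $f$. The bound involves neither the sizes of the coefficients nor any smoothness constant of $f$. The algorithm is strongly polynomial whenever $\Delta$ is bounded by a polynomial in $m$. An application to minimax problems is given.*

## 1. INTRODUCTION

An almost-convex and quasi-concave function shares two properties with a linear one: on a polytope, its local minimizers are global, and its minimum is attained at a vertex. This is why pivoting methods extend to such functions (Martos [10]). Nguyen Anh Tuan and Pham Canh Duong [12] gave a finite dual method which needs no differentiability. The natural question is whether these programs are as easy as linear programs.

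Linear programming is now known to be strongly polynomial [13], [9]. This covers functions defined on the whole space, whose level hyperplanes are parallel. It also covers linear fractional functions, by the transformation of Charnes and Cooper [3]. In general, however, the level hyperplanes turn as the level changes, and no transformation reduces the problem to one linear program.

Successive linearization is finite (see [16]). Exact cutting plane methods take a number of steps which depends on the lengths of the coefficients [7], [8]. The strongly polynomial bounds for Newton's method in [14], [5] concern ratios over special constraint sets. Parametric search [11] needs an explicit algebraic dependence on the level. We know of no earlier bound for general functions of this class that is polynomial in the number of constraints and independent of the sizes of their coefficients.

We prove such a bound (Theorem 9), given an oracle for level hyperplanes. Its only other parameter is the Hilbert diameter $\Delta$ of the constraint set in the open domain of $f$. This number is always finite. It is $O(m)$ as soon as the distance from the constraint set to the boundary of the domain is at least $2^{-m}$ times its Euclidean diameter. We do not remove the dependence on $\Delta$, and we do not treat the case where only values of $f$ are available.

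The proof has two parts. First, a ray property from [12] shows that every level hyperplane separates a non-optimal point from a fixed optimal vertex with a relative margin $2^{-\Delta}$. Second, we show that such cuts locate a vertex of any polytope in polynomially many steps. For this we improve upper bounds on its coordinates, as Chubanov [4] does, and lengthen the steps as in unbounded search [1]. The new element is the rule that controls these steps, one stack for each coordinate, and its analysis. We also use a counting argument for subdeterminants of the kind employed in [13].

Section 2 contains the facts on the objective function. Section 3 presents the algorithms. Section 4 treats minimax problems, and Section 5 gives an example. All logarithms are to base 2.

## 2. PRELIMINARIES

**Definition 1.** A function $f$ on a convex set is *quasi-convex* if $f(z)\le\max\{f(x),f(y)\}$ whenever $z$ lies strictly between $x$ and $y$. It is *almost-convex* if, in addition, this inequality is strict when $f(x)\ne f(y)$. It is *quasi-concave* if $-f$ is quasi-convex.

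It is convenient to work in homogeneous coordinates.

**Definition 2.** Let $D\subset R^n$ be an open convex cone with $0\notin D$. A function $f:D\to R$ is *admissible* if it is continuous, almost-convex, quasi-concave, and constant on every ray.

A continuous, almost-convex and quasi-concave function $g$ on an open convex set $D_0$ gives the admissible function $f(y,\tau)=g(y/\tau)$ on $\{\tau>0,\ y/\tau\in D_0\}$. Polytopes in $D_0$ correspond to polyhedral cones. So nothing is lost by this convention.

**Definition 3.** For $x,y\in D$ put $\alpha(x,y)=\sup\{\alpha>0: x-\alpha y\in D\}$. The *Hilbert distance* of $x$ and $y$ is
$$d(x,y)=-\log\big(\alpha(x,y)\,\alpha(y,x)\big).$$

This distance is finite, nonnegative, and depends only on the rays of $x$ and $y$ (see [2]). Throughout this section, $f$ is admissible and $C$ is a polyhedral cone with $\emptyset\ne C\setminus\{0\}\subset D$. Such a cone is pointed. We put
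$$\Delta=\sup\{d(x,y): x,y\in C\setminus\{0\}\},$$
which is finite by compactness.

The first theorem is classical (cf. [15]).

**Theorem 1.** *For every $z\in D$ there is a linear form $\ell_z$ such that $\ell_z(z)=0$ and, for $x\in D$,*
$$f(x)<f(z)\iff \ell_z(x)>0. \tag{1}$$
*If $\ell_z\ne0$, then $x\in D$ and $\ell_z(x)\ge0$ imply $f(x)\le f(z)$.*

*Proof.* Let $L=\{x\in D:f(x)<f(z)\}$. If $L$ is empty, take $\ell_z=0$. Otherwise $L$ and $D\setminus L$ are disjoint convex cones and $L$ is open. So some linear form $\ell_z$ is positive on $L$ and nonpositive on $D\setminus L$, which gives (1).

By almost-convexity, the open segment joining $z$ to a point of $L$ lies in $L$. Hence $\ell_z(z)=0$. Finally, if $\ell_z\neq 0$, every $x\in D$ with $\ell_z(x)\ge0$ is a limit of points of $L$, so $f(x)\le f(z)$. ∎

We call $\ell_z$ a *level form* at $z$. If $f$ is differentiable at $z$ with nonzero gradient, one can take $\ell_z=-\langle\nabla f(z),\cdot\rangle$.

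The next theorem is a version of the ray property in [12, Theorem 1].

**Theorem 2.** *There is a minimizer $v$ of $f$ over $C\setminus\{0\}$ which spans an extreme ray of $C$ and satisfies*
$$f(v-\alpha w)\le f(v)\qquad\text{whenever } w\in C,\ \alpha\ge0,\ v-\alpha w\in D. \tag{2}$$

*Proof.* Let $f^*$ be the minimum, and let $S=\{x\in D:f(x)\le f^*\}$. Both $S$ and $D\setminus S$ are convex cones, and $D\setminus S$ is open. Hence $S=\{x\in D:p(x)\ge0\}$ for some linear form $p$, possibly zero.

Take a linear form $\theta$ which is positive on $D$. The ratio $p/\theta$ attains its maximum $\kappa$ over $C\setminus\{0\}$ at a point $v$ of an extreme ray. Since $C$ meets $S$, we have $\kappa\ge0$, so $v\in S$ is a minimizer of $f$. For $w$ and $\alpha$ as in (2),
$$p(v-\alpha w)\ge\kappa\,\theta(v)-\alpha\kappa\,\theta(w)=\kappa\,\theta(v-\alpha w)\ge0 .$$
Thus $v-\alpha w\in S$. ∎

From now on $v$ denotes such a minimizer. The following theorem says that, after a suitable normalization, $v$ nearly maximizes all later level forms at once.

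**Theorem 3.** *Let $f(v)<f(z)\le f(z^0)$. If $w\in C$ and $\ell_{z^0}(w)>0$, then*
$$\frac{\ell_z(v)}{\ell_{z^0}(v)}\ \ge\ 2^{-\Delta}\,\frac{\ell_z(w)}{\ell_{z^0}(w)}. \tag{3}$$

*Proof.* By (1), $\ell_z(v)$ and $\ell_{z^0}(v)$ are positive. Scale $v$ and $w$ so that $\ell_{z^0}(v)=\ell_{z^0}(w)=1$.

Suppose that $\alpha(w,v)>1$. Then $w-v\in D$ and $\ell_{z^0}(w-v)=0$. By (1), $f(w-v)\ge f(z^0)\ge f(z)$, and therefore $\ell_z(w-v)\le0$. This implies (3).

Suppose that $\alpha(w,v)\le1$. Then $\alpha(v,w)\ge2^{-\Delta}$. For $0<\alpha<2^{-\Delta}$ the point $v-\alpha w$ lies in $D$, and (2) gives $f(v-\alpha w)\le f(v)<f(z)$. Hence $\ell_z(v)>\alpha\,\ell_z(w)$. Letting $\alpha$ tend to $2^{-\Delta}$ gives (3). ∎

We now estimate $\Delta$ for several classes of functions.

1) If $D$ is a half-space $\{\theta>0\}$, then $\alpha(x,y)=\theta(x)/\theta(y)$ and $\Delta=0$. This is the case for functions defined on a whole affine space, as in [12], and for linear fractional functions.

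2) Suppose that a polytope $X$ and the domain $D_0$ of $g$ satisfy $X+\delta(X-X)\subset D_0$. Then $\alpha((x,1),(y,1))\ge\delta/(1+\delta)$ for $x,y\in X$, so
$$\Delta\le2\log(1+1/\delta).$$
This holds for every $\delta>0$ smaller than $\operatorname{dist}(X,\partial D_0)/\operatorname{diam}X$.

3) The next theorem deals with implicitly defined functions, of the type used for utilities in [6].

**Theorem 4.** *Let $\Gamma\ge1$ and $\kappa_i>0$. Let all difference quotients of $\psi_i:R\to R$ lie in $[\kappa_i,\Gamma\kappa_i]$, $i=1,\dots,n$. Put*
$$\sigma(x)=\sum_i\kappa_i\min\{x_i,\Gamma x_i\},\qquad D=\{x:\sigma(x)>0\}.$$
*For $x\in D$ the equation $\sum_ix_i\psi_i(t)=0$ has a unique root $t(x)$. The function $f=-t$ is admissible on $D$, with level forms*
$$\ell_z(x)=-\sum_ix_i\,\psi_i(t(z)).$$
*Every polyhedral cone $C\ne\{0\}$ in $R^n_+$ has $\Delta\le2\log\Gamma$.*

*Proof.* The function $\sigma$ is concave and positively homogeneous, so $D$ is an open convex cone with $0\notin D$. All difference quotients of $t\mapsto\sum x_i\psi_i(t)$ are at least $\sigma(x)>0$. So the root exists and is unique, and $t(x)-\tau$ has the sign of $-\sum x_i\psi_i(\tau)$. The last expression is linear in $x$. Admissibility and the formula for $\ell_z$ follow.

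If $x,y\ge0$ and $\sigma(x)=\sigma(y)=1$, then $\sigma(x-\alpha y)\ge1-\Gamma\alpha$. Hence $\alpha(x,y)\ge1/\Gamma$, and $\Delta\le2\log\Gamma$. ∎

## 3. PROGRAMS OVER LINEAR CONSTRAINT SETS

### 3.1. Problem setting

We consider the problem
$$(P)\qquad\begin{cases}f(x)\to\min,\\ \langle a^j,x\rangle\ge0,\quad j=1,\dots,m,\qquad x\ne0.\end{cases}$$
Here $m\ge2$, the function $f$ is admissible on $D$, and the cone $C$ of the constraints satisfies $\emptyset\ne C\setminus\{0\}\subset D$. Since $C$ is pointed, the vectors $a^j$ span $R^n$.

The function is given by an oracle which returns a level form $\ell_z$ at any feasible point $z$. Neither $D$ nor $\Delta$ is part of the input. We count arithmetic operations and comparisons of real numbers, and we use two known results.

*Linear programming* ([13]; see also [9, Theorem 1]). A linear program with real coefficients can be solved by a number of operations polynomial in its numbers of variables and constraints. The output is an optimal primal-dual pair, or a certificate of infeasibility or unboundedness. For rational input, all intermediate numbers have polynomial length.

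*The ellipsoid method* ([7, Theorem 3.2.1]; bisection if $d=1$). Given $d\geq 1$ and a rational $r\in(0,1)$, the method generates $O(d^2\log(2d/r))$ rational points $w\in R^d$, and receives after each of them a nonzero rational vector $g$. When it ends, no cube of side $r$ in $[-1,2]^d$ lies in all the half-spaces $\{w':\langle g,w'\rangle\le\langle g,w\rangle\}$. Its running time and the lengths of its numbers are polynomial in $d$ and the lengths of $r$ and the vectors $g$.

We begin with two linearization steps. Put $X=\{x\in C:\sum_j\langle a^j,x\rangle=1\}$. By (1), a feasible point $z$ is optimal if and only if $\max_X\ell_z=0$. Choose $z^0\in X$, and let $z^1$ maximize $\ell_{z^0}$ over $X$. If one of these points is optimal, we are done. Otherwise $f(v)<f(z^1)<f(z^0)$, and we put
$$Q=\{x\in C:\ \ell_{z^0}(x)=1,\ \ell_{z^1}(x)\ge0\}. \tag{4}$$
Scale $v$ so that $\ell_{z^0}(v)=1$.

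**Theorem 5.** *The set $Q$ is a polytope and $v$ is one of its vertices. Let $z\in Q$ and $h=\max_Q\ell_z$. Then $z$ solves $(P)$ if and only if $h=0$. If $h>0$, then $\ell_z(v)\ge2^{-\Delta}h$.*

*Proof.* By Theorem 1, every $x\in C\setminus\{0\}$ with $\ell_{z^1}(x)\ge0$ satisfies $f(x)\le f(z^1)<f(z^0)$, and hence $\ell_{z^0}(x)>0$. So $Q$ has no direction of recession.

The point $v$ lies in $Q$ and spans an extreme ray of $C$, so it is a vertex of $Q$. If $z$ is optimal, then $h=0$ by (1). If it is not, then $h\ge\ell_z(v)>0$, and Theorem 3 applies. ∎

Take the $m+1$ slacks of the inequalities in (4) as new coordinates, and delete those that vanish identically on $Q$. If $Q$ is a single point, this point is $v$. Otherwise $Q$ takes the form
$$Q=\{x\in R^N: Bx=b,\ x\ge0\},\qquad 2\le N\le m+1, \tag{5}$$
where $B$ has full row rank. If $h>0$, linear programming duality gives a vector $s\ge0$ such that $1-\ell_z(x)/h=\langle s,x\rangle$ on $Q$. By Theorem 5, $\langle s,v\rangle\le1-2^{-\Delta}$.

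Thus, for any integer $k\ge\max\{\Delta,\log N\}$, problem $(P)$ reduces to the following search problem.

**Problem $(S)$.** We are given a polytope (5), on which no coordinate vanishes identically, and a number $\gamma=2^{-k}$, where $k\ge\log N$ is an integer. There is an unknown vertex $v$ of $Q$. At each point $z\in Q$, a *cutting oracle* either *accepts* $z$ or returns a vector $s$ with
$$s\ge0,\qquad\langle s,z\rangle=1,\qquad\langle s,v\rangle\le1-\gamma. \tag{6}$$
Find an accepted point.

In our application, one call of the cutting oracle costs one level form and one linear program, and the accepted points solve $(P)$. In Sections 3.2 and 3.3 we use nothing about the oracle except (6).

### 3.2. Theoretical background

Put
$$c=\frac{4N}{\gamma},\qquad K=2c^2,\qquad\eta=\frac{\gamma}{8NK}.$$
The logarithms of $c$, $K$ and $1/\eta$ are $O(k)$.

Suppose that we know a vector $u>0$ with $v\le u$. Suppose also that the indices are divided into two sets $M$ and $F$, and that a *target* $y_i>0$ is given for each $i\in M$. Put
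$$R_y=\{x\in Q: x_i\le y_i,\ i\in M\}.$$
The following procedure either improves one bound or proves that $v\notin R_y$.

**Procedure T.** If $R_y=\emptyset$, report *failure*. Otherwise run the ellipsoid method in $R^F$ with $r=\eta/2$, and treat each of its points $w$ as follows.

a) If some $w_i>2$, answer with the unit vector $e_i$. If some $w_i<-1$, answer with $-e_i$. In the other cases go to b).

b) Solve the linear program
$$t\to\min,\qquad x\in R_y,\quad t\ge0,\quad x_i/u_i-w_i\le t\quad(i\in F). \tag{7}$$
If the optimal value exceeds $\eta$, let $-g$ be the vector of optimal multipliers of the last group of constraints, and go to d).

c) Otherwise write the optimal $x$ as a convex combination of at most $N$ vertices of $Q$. Discard the vertices whose weights are below $\gamma/(8N)$, and rescale the other weights to have sum 1. Call the cutting oracle at the resulting point $z$. If $z$ is accepted, stop. If not, we receive $s$, and we use the first of the following cases that applies.

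c.1) Some $i\in M$ has $s_iz_i\ge1/c$. Let $q$ be a retained vertex with the largest $i$-th coordinate. Report *progress at $i$* with $u_i'=c\,q_i$.

c.2) Some $i\in F$ has $s_iu_i\ge K$. Report *progress at $i$* with $u_i'=u_i/K$.

c.3) Put $g_i=s_iu_i/(NK)$ for $i\in F$, and go to d).

d) Round each coordinate of $g$ toward zero to a multiple of $\eta/(4N)$. If the result $\hat g$ is zero, report *failure*. Otherwise answer with $\hat g$.

Any report ends the procedure. If the ellipsoid method ends first, report *failure*. If $F=\emptyset$, perform b) and c) just once. In that case either $z$ is accepted or c.1) applies, since $\langle s,z\rangle=1$.

**Theorem 6.** *Procedure T uses $O(N^2k)$ linear programs and calls of the cutting oracle. Unless it finds an accepted point, it has one of the following outcomes.*

*1) Progress at $i\in M$. Then $v_i\le u_i'\le Ky_i$, and $u_i'/c$ is a positive coordinate of a vertex of $Q$.*

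*2) Progress at $i\in F$. Then $v_i\le u_i'=u_i/K$.*

*3) Failure. Then $v_i>y_i$ for some $i\in M$.*

*Proof.* The count follows from the bound for the ellipsoid method. By (6), $s_iv_i\le1$ for every $i$. This proves 2).

In case c.1) we have $0<z_i\le q_i$, and so $v_i\le1/s_i\le cz_i\le cq_i$. The weight of $q$ in $x$ is at least $1/(2c)$. Hence $q_i\le2cx_i\le2cy_i$, which proves 1).

For 3), assume that $v\in R_y$, and put $w^*=(v_i/u_i)_{i\in F}\in[0,1]^F$. We claim that every vector $g$ reaching step d) satisfies
$$\|g\|_1\le1,\qquad\langle g,w-w^*\rangle\ge\eta. \tag{8}$$

If $g$ comes from b), the constraint $t\ge0$ in (7) is inactive. So the multipliers are nonnegative and have sum 1. By duality,
$$\sum_{i\in F}(-g_i)(x_i/u_i-w_i)>\eta\qquad\text{for all }x\in R_y.$$
Taking $x=v$ gives (8).

Let $g$ come from c.3). Since c.2) does not apply, $\sum_{i\in F}s_iu_i\le NK$, so $\|g\|_1\le1$. Since c.1) does not apply, $\sum_{i\in F}s_iz_i\ge1-\gamma/4$. The discarded weights have sum at most $\gamma/8$, so $x\ge(1-\gamma/8)z$. Using $u_iw_i\ge x_i-\eta u_i$, we obtain
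$$NK\langle g,w\rangle\ \ge\ (1-\gamma/8)(1-\gamma/4)-\eta NK\ \ge\ 1-\gamma/2.$$
On the other hand, $NK\langle g,w^*\rangle\le\langle s,v\rangle\le1-\gamma$. Therefore $\langle g,w-w^*\rangle\ge\gamma/(2NK)\ge\eta$, and (8) holds.

In step d) we have $\|w-w^*\|_\infty\le2$. Hence the rounded vector satisfies $\|\hat g\|_1\le1$ and $\langle\hat g,w-w^*\rangle\ge\eta/2$. In particular $\hat g\ne0$. The answers of step a) satisfy the same inequalities.

It follows that the cube of side $\eta/2$ centered at $w^*$ lies in all the half-spaces, so the ellipsoid method cannot end. Thus no failure is reported when $v\in R_y$. ∎

Outcome 1) ties the new bound to a vertex of $Q$. The next theorem shows why this matters: ratios of vertex coordinates can be arbitrarily large, but they cannot form long sequences of very fast growth. The counting argument is of the kind used for subdeterminants in [13, Section 5] (see [9, Section 4.2]). It is a multiplicative analogue of a lemma of Goemans reported in [14]. We give the proof in the form we need.

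**Theorem 7.** *Let $E\ge2$, and let $\rho_1,\dots,\rho_h$ satisfy $\rho_1\ge2$ and $\rho_{j+1}\ge\rho_j^2$. Suppose that each $\rho_j$ differs by a factor in $[1/E,E]$ from a quotient $r_j$ of two positive coordinates of vertices of $Q$. Then*
$$h=O(N^2\log N+\log\log E).$$

*Proof.* Discard the first $\lceil\log\log E\rceil+2$ terms. The others satisfy $\log\rho_j\ge4\log E$. Keep every second one of them, and number the terms kept by $1,\dots,p$. Now
$$\log\rho_{j+1}\ge4\log\rho_j,\qquad|\log r_j-\log\rho_j|\le\tfrac14\log\rho_j .$$
Consequently
$$\log r_j-\sum_{l<j}\log r_l\ \ge\ \Big(\frac34-\frac54\cdot\frac13\Big)\log\rho_j\ \ge\ 1. \tag{9}$$

For $J\subset\{1,\dots,p\}$ put $\pi_J=\prod_{j\in J}r_j$. List the sets $J$ in increasing order of $\sum_{j\in J}2^j$. By (9), each product is at least twice the preceding one, and so exceeds the sum of all preceding ones. Hence there is no nontrivial relation
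$$\sum_J\varepsilon_J\pi_J=0,\qquad\varepsilon_J\in\{-1,0,1\}. \tag{10}$$

Regard the entries of $B$ and $b$ as indeterminates; there are at most $2N^2$ of them. A subdeterminant of $(B\ b)$ is an integer polynomial of degree at most $N$, and the absolute values of its coefficients have sum at most $N^N$. By Cramer's rule, $r_j$ is the value of $G_j/H_j$ at the actual data. Here $G_j$ and $H_j$ are, up to sign, products of two subdeterminants, and $H_j$ does not vanish at the data. Put
$$\Phi_J=\prod_{j\in J}G_j\prod_{j\notin J}H_j .$$

The sum of any family of the polynomials $\Phi_J$ has degree at most $2Np$, and its coefficients have absolute value at most $2^pN^{2Np}$. The number of such integer polynomials is at most $2^W$, where
$$W=(2Np+1)^{2N^2}(p+2+2Np\log N).$$
There are $2^{2^p}$ families. If $2^p>W$, two different families have the same sum. Subtracting these sums, evaluating at the data and dividing by $\prod_jH_j$ gives a nontrivial relation (10), which is impossible. Therefore $2^p\le W$, and $p=O(N^2\log N)$. ∎

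### 3.3. ALGORITHM 1

This algorithm solves problem $(S)$. It keeps upper bounds $u_i$ for the coordinates of $v$. For each index $i$ it also keeps a stack, which records factors by which $u_i$ has been decreased.

*Initialization.* Compute $u_i=\max\{x_i:x\in Q\}$ for every $i$. Let all stacks be empty.

*Iteration.* Let $M$ be the set of indices with nonempty stacks, and let $F$ be its complement. For $i\in M$, let $\rho_i$ be the top entry of stack $i$, and put
$$y_i=\frac{u_i}{K\rho_i^2}. \tag{11}$$
Apply Procedure T.

a) If an accepted point is found, stop.

b) If there is progress at $i$, push the number $u_i/u_i'$ on stack $i$, and replace $u_i$ by $u_i'$.

c) If there is a failure, remove the top entry of every nonempty stack. Leave $u$ unchanged.

Then start the next iteration.

*Notes.*

1) By Theorem 6, we always have $u>0$ and $v\le u$.

2) Every stack entry is at least $K$. By (11) and Theorem 6, it is also at least the square of the entry below it.

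3) During the first $T$ iterations, each $u_i$ equals a positive coordinate of a vertex times a factor in $[K^{-T},K]$. Hence every stack entry differs from a quotient of two such coordinates by a factor in $[K^{-T-1},K^{T+1}]$.

4) A failure does not tell us which target was too small. The proof below shows that shortening all the steps is nevertheless enough.

**Theorem 8.** *Algorithm 1 solves problem $(S)$ in $O(N^4\log(Nk))$ iterations. It uses $O(N^6k\log(Nk))$ linear programs and calls of the cutting oracle.*

*Proof.* Suppose that $T\ge1$ iterations are completed without stopping. Call a sequence of stack entries from these iterations *squaring* if each term is at least the square of the preceding term. Apply Theorem 7 with $E=K^{T+1}$, using Note 3. Every squaring sequence has length at most
$$H=O(N^2\log N+\log k+\log T). \tag{12}$$
By Note 2, no stack ever holds more than $H$ entries.

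We now count the failures. At each failure, Theorem 6 gives an index $i\in M$ with $v_i>y_i$. Charge the failure to the entry that it removes from stack $i$. No entry is charged twice.

Fix $i$, and let $\mu_1,\dots,\mu_p$ be the logarithms of the charged entries of stack $i$, in the order of their removal. Put $\sigma_j=\sum_{l>j}\mu_l$. When the $j$-th of these entries is removed, (11) and the inequality $\rho_i\ge K$ give
$$v_i>u_i/\rho_i^3,\qquad\text{where }\log\rho_i=\mu_j .$$
The entries removed from stack $i$ after this moment are of two kinds.

- Some are pushed after this moment. Their logarithms are decreases of $\log u_i$. Since $u_i$ never falls below $v_i$, their sum is less than $3\mu_j$.
- The others already lie in the stack, below the current top. By Note 2, the sum of their logarithms is less than $\mu_j(\frac12+\frac14+\cdots)=\mu_j$.

Thus $\sigma_j<4\mu_j$, and so $\sigma_{j-1}=\mu_j+\sigma_j>\frac54\sigma_j$. It follows that
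$$\mu_{j+11}\le\sigma_{j+10}\le(4/5)^{10}\sigma_j<4\,(4/5)^{10}\mu_j<\mu_j/2 .$$
The charged entries with numbers $1,12,23,\dots$, read backwards, therefore form a squaring sequence. Hence $p\le11H$, and there are at most $11NH$ failures in all.

Each failure removes at most $N$ entries, and at most $NH$ entries remain at the end. Each iteration with progress adds one entry. Therefore
$$T\le11NH+11N^2H+NH\le23N^2H .$$
Together with (12), this gives $T=O(N^4\log(Nk))$. The second assertion follows from Theorem 6. ∎

### 3.4. ALGORITHM 2

We return to problem $(P)$, in which $\Delta$ is unknown.

*Initialization.* Compute $z^0$ and $z^1$, and stop if one of them is optimal. Bring $Q$ to the form (5), and stop if it is a single point. Put $k=\lceil\log N\rceil$.

*Iteration.* Run Algorithm 1 from the start with $\gamma=2^{-k}$ and the cutting oracle of Section 3.1. Allow it at most the number of iterations given by Theorem 8. If it finds an accepted point, stop. Otherwise double $k$ and repeat.

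**Theorem 9.** *Let $f$ be admissible on $D$, and let the feasible set of $(P)$ be a nonempty subset of $D$ of Hilbert diameter $\Delta$. Algorithm 2 finds an exact solution of $(P)$ using*
$$O\big(m^6(\Delta+\log m)\log(m+\Delta)\big)$$
*level forms at feasible points and linear programs with $O(m)$ variables and constraints. The total number of arithmetic operations and comparisons is polynomial in $m$ and $\Delta$.*

*Suppose in addition that the $a^j$ are rational, and that at a rational point the oracle returns a rational form of length polynomial in the lengths of this point and of the input. Then all intermediate numbers have length polynomial in $\Delta$ and the length of the input.*

*In particular, the algorithm is strongly polynomial, relative to the oracle, on every class of problems for which $\Delta$ is bounded by a polynomial in $m$.*

*Proof.* By Theorem 5, an accepted point solves $(P)$, whatever the value of $k$. The cost of a run is bounded as in Theorem 8 even when $k$ is too small. When $k\ge\Delta$, condition (6) holds and the run succeeds. So the last value of $k$ is at most $2\Delta+\lceil\log N\rceil$. The costs of the runs are bounded by a geometric series, which gives the stated count.

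The linear programs are solved by the strongly polynomial algorithm. The decomposition in step c) of Procedure T is the usual Carathéodory decomposition, computed by Gaussian elimination. The rounding in step d) takes $O(k)$ comparisons per coordinate, by bisection. Hence the number of operations is polynomial.

It remains to check that lengths do not accumulate. The description (5) has polynomial length. By Note 3, which does not depend on (6), so do the bounds $u_i$, the stack entries and the targets. The ellipsoid method receives only vectors whose coordinates have length $O(k)$, so its points $w$ have length polynomial in $N$ and $k$. The vectors $x$, $z$, $s$ and $g$ are computed afresh from these data, and do not enter later steps. ∎

## 4. MINIMAX PROBLEMS

A monotone function of an affine form is the basic example in [12, Theorem 4]. Consider the maximum of $m\ge2$ such functions:
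$$(MP)\qquad\max_{1\le i\le m}\varphi_i\big(\langle a^i,x\rangle+b_i\big)\to\min,\qquad x\in R^n .$$
Its objective function need not be quasi-concave, but its dual problem is of type $(P)$.

We assume that each $\varphi_i:R\to R$ is strictly increasing, and that any two difference quotients of the same $\varphi_i$ have ratio at most $\Gamma$. No relation between the slopes of different functions is required. Put $\psi_i=\varphi_i^{-1}-b_i$. One *scalar step* consists in solving an equation
$$\sum_i\lambda_i\psi_i(t)=0,\qquad\lambda\ge0,\ \lambda\ne0, \tag{13}$$
and evaluating all the $\psi_i$ at its root.

**Theorem 10.** *Under these assumptions, one can solve $(MP)$ exactly, or find that it is unbounded, by*
$$O\big(m^6\log(m\Gamma)\,\log(m+\log\Gamma)\big)$$
*scalar steps and linear programs, together with a number of further operations polynomial in $m$, $n$ and $\log\Gamma$.*

*Proof.* The objective value at $x$ is at most $t$ if and only if
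$$\langle a^i,x\rangle\le\psi_i(t),\qquad i=1,\dots,m. \tag{14}$$
Let $C=\{\lambda\ge0:\sum_i\lambda_ia^i=0\}$. By Farkas' lemma, (14) is solvable if and only if $\sum_i\lambda_i\psi_i(t)\ge0$ for all $\lambda\in C$. If $C=\{0\}$, which one linear program decides, then $(MP)$ is unbounded. Otherwise its optimal value is
$$t^*=\max\{t(\lambda):\lambda\in C\setminus\{0\}\},$$
where $t(\lambda)$ is the root of (13).

The functions $\psi_i$ satisfy the hypothesis of Theorem 4. Restrict $f=-t$ to the subspace $\{\sum_i\lambda_ia^i=0\}$. This preserves admissibility and Hilbert distances, and in this subspace $C$ is defined by $m$ inequalities. We obtain a problem $(P)$ with $\Delta\le2\log\Gamma$, in which each level form costs one scalar step. Theorem 9 yields $t^*$. One more linear program then solves (14) with $t=t^*$. ∎

## 5. AN EXAMPLE AND TWO QUESTIONS

Let $n\ge3$, and let $b_1,\dots,b_n$ be real numbers. For a probability vector $x\in R^n$, define $t(x)$ by
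$$\sum_{i=1}^nx_i\big(2t+\sin(t/i)-b_i\big)=0 .$$
Theorem 4 applies with $\Gamma=3$. So the maximum of $t$ over any nonempty polytope of probability vectors, defined by $m$ inequalities with real coefficients, is found by $O(m^6\log^2m)$ linear programs and scalar steps. The bound is the same for all $b_i$ and all such polytopes.

This problem is not a linear fractional program in disguise. If $t$ is not constant on the probability simplex, its values fill an interval. The functions $2t+\sin(t/i)-b_i$ are linearly independent on every interval, so the level forms span a space of dimension $n$. For a monotone function of a linear fractional function, they span a space of dimension at most 2.

Two questions remain open here. The first is whether the bound of Theorem 9 can be made independent of $\Delta$. An answer should also cover functions which are given only on the constraint polytope itself. The second is whether level forms can be replaced by comparisons of values of $f$, as in the method of [12], without losing the bound.
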